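\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Restarted Langevin Monte-Carlo Learns Depth Two Neural Nets\\ in Polynomial Time at Any Size and Any Fixed Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Langevin Monte Carlo (LMC), restarted from independent Gaussian initializations, minimizes the regularized population risk of depth-2 nets in polynomial time. This holds for every width $p$, every input dimension $d$, every bounded data distribution and every fixed weight decay $\lambda>0$, in regression and in classification. For fixed $\lambda$ and fixed norm bounds, excess risk $\varepsilon$ is reached with $O(\varepsilon^{-2})$ samples and $O(\varepsilon^{-k/3}\log(2/\varepsilon))$ runs of $O(\varepsilon^{-1/3}+\log(pd))$ steps each. Here $k=O(\lambda^{-2})$ is explicit, and no hidden constant depends on $p$, $d$ or the data. The theorem of Kumar, Jha and Mukherjee for the same nets needs $\lambda$ above a threshold, and its time and sample bounds contain an unquantified Poincar\'e constant. We also prove two lower bounds. Without restarts, LMC can need $\exp(\Omega(pd/\varepsilon))$ steps even above that threshold. With restarts, there are instances on which the exponent $k/3$ is attained.
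\end{abstract}

\section{Introduction}

Training a neural net is a non-convex risk minimization problem, and in practice it is attacked by gradient steps from a random starting point. Most proofs that this works assume that the net is very wide, or that the data come from a special model. It is natural to ask what can be guaranteed, and at what cost, when neither assumption is made.

A standard model of noisy gradient training is Langevin Monte Carlo (LMC). For an objective $F$, a step size $\eta>0$ and a temperature $s\ge0$, it is the recursion
\begin{equation}\label{eq:lmc}
W_{t+1}=W_t-\eta\nabla F(W_t)+\sqrt{\eta s}\,\xi_t ,
\end{equation}
where the $\xi_t$ are independent standard Gaussians. Kumar, Jha and Mukherjee \cite[Theorem 4.1]{KJM} proved that \eqref{eq:lmc} minimizes the regularized population risk of a depth-2 net of any width $p$ on any bounded data in $\R^d$, provided the weight decay $\lambda$ exceeds a width-independent threshold $\lambda_c$. Their proof waits for the chain to approach the Gibbs measure $\propto e^{-2F/s}$. Both the number of steps and the number of samples therefore grow with the Poincar\'e constant $C_{PI}$ of that measure, and they leave its size as an open question.

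This route is expensive. A Gibbs sample is $\varepsilon$-optimal only at temperature $s=O(\varepsilon/(pd))$, and at that temperature a barrier of constant height takes exponentially long to cross. We show that the barriers need not be crossed. A short run from a Gaussian starting point is already $\varepsilon$-optimal with a probability that is polynomial in $\varepsilon$ and does not decay with the size of the net. It then suffices to repeat the run and keep the best result.

\subsection{Summary of Results}

We use the nets, the losses, the recursion and the notion of excess risk of \cite{KJM}. Our main result, Theorem \ref{thm:main}, compares with theirs as follows. The table gives the cost of excess risk $\varepsilon$, with $\lambda$ and the norm bounds of Definition \ref{def:scale} held fixed.

\begin{center}
\begin{tabular}{lll}
\toprule
 & \cite[Theorem 4.1]{KJM} & Theorem \ref{thm:main}\\
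\midrule
Weight decay & $\lambda>\lambda_c$ & any $\lambda>0$\\
Activation & bounded & may be unbounded (e.g.\ SoftPlus)\\
Samples & $C_{PI}\cdot\mathrm{poly}(p,d,1/\varepsilon)$ & $O(\varepsilon^{-2})$\\
Runs & one & $O(\varepsilon^{-k/3}\log(2/\varepsilon))$\\
Steps per run & $\mathrm{poly}(C_{PI},p,d,1/\varepsilon)$ & $O(\varepsilon^{-1/3}+\log(pd))$\\
Total steps, worst case & $\exp(\Omega(pd/\varepsilon))$, by Theorem \ref{thm:single} & $\mathrm{poly}(1/\varepsilon)\cdot\log(2pd)$\\
\bottomrule
\end{tabular}
\end{center}

The integer $k=O(\lambda^{-2})$ bounds the number of nearly flat directions at a global minimizer. The main step is Theorem \ref{thm:onerun}, which says that one run succeeds with probability $\Omega(\varepsilon^{k/3})$. Theorem \ref{thm:single} shows that restarts are necessary, and Theorem \ref{thm:sharp} shows that the exponent $k/3$ is sharp.

\subsection{Comparison To Existing Literature}

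\emph{Firstly,} we know of no earlier guarantee for a gradient method that reaches the global minimum of this risk, for all widths and all bounded data, in time polynomial in $p$, $d$ and $1/\varepsilon$. The Langevin analyses reviewed below either carry an isoperimetric constant, restrict the width, or modify the objective. The closest result on restarts, by Zhang, Lee, Wainwright and Jordan \cite{ZLWJ}, is exponential in a power of $1/\varepsilon$.

\emph{Secondly,} we need no threshold on $\lambda$ and no globally Lipschitz gradient. We therefore obtain risk minimization by a discrete-time noisy gradient method for SoftPlus nets with squared loss, a case left open in \cite{KJM}. The value $s=0$ is allowed, so the result also holds for plain gradient descent.

\emph{Thirdly,} the improvement has costs. We use restarts and a specific Gaussian initialization, whereas \cite{KJM} allow a general initial law and also prove convergence to the Gibbs measure. The constant in our number of runs is exponential in a polynomial of $1/\lambda$ and the norm bounds. Our statistical error is $O(n^{-1/2})$ in general and $O(n^{-1})$ under quadratic growth. Theirs is $O(n^{-1})$, with a constant that contains $C_{PI}/s$ and grows with the size of the net.

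\section{Related Works}

\subsection{Review of Provable Training of Neural Nets}

Global convergence is well understood for wide nets, in the kernel regime \cite{Du} and in the mean-field regime \cite{Chizat,NWS}. In the latter, log-Sobolev constants that are uniform in the number of neurons are known at fixed temperature \cite{CNZ}. Two recent papers treat Langevin dynamics on deep nets of finite width. Tsipory et al.\ \cite{Tsipory} bound the training loss in continuous time without isoperimetry, for separated inputs and a width at least quadratic in the sample size $n$. Tiwary, Jhajharia and Banerjee \cite{Tiwary} bound the Poincar\'e and log-Sobolev constants of Bayesian posteriors, at width $\gg n^2$ for two layers and general bounded inputs. Both cover more architectures than we do, but not arbitrary widths.

For arbitrary data, \cite{ZLWJ} learn norm-bounded nets by repeating a specially designed random initialization $\exp(\mathrm{poly}(1/\varepsilon))$ times. They also prove that, unless $\mathrm{RP}=\mathrm{NP}$, polynomial dependence on $1/\varepsilon$ is impossible for a piecewise linear loss under a norm constraint. That does not conflict with our result, which uses smoothness and a fixed $\lambda$. Kernel methods achieve polynomial time for sigmoid-like nets of bounded norm \cite{ZLJ,GKKT}, but they do not output a net of the given architecture. Gradient methods with many random starts are analysed in \cite{FGJ,JR} under structural conditions on the minimizers or on the target function.

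\subsection{Review of Langevin Methods for Global Optimization}

Raginsky, Rakhlin and Telgarsky \cite{RRT} introduced the route from mixing to excess risk; see \cite{Xu,Naldi} for refinements. The proof in \cite{KJM} follows this route. It combines the Villani property of regularized neural losses \cite{GM,GJM} with the sampling guarantees of \cite{Chewi}. Sun et al.\ \cite{Sun} have since established the Villani property for attention and LoRA models. All these rates involve a spectral gap or an isoperimetric constant. Bruno and Lim \cite{BL} avoid such constants, for a curvature-regularized version of the objective.

Dong and Tong \cite{DT} and Kontoyiannis and Meyn \cite{KM} combine Langevin exploration with gradient descent, and \cite{KM} quantify the gain from independent restarts. Their bounds depend on features of the particular landscape, such as barrier heights, local convergence rates and an optimality gap that guarantees attraction to the global minimum. They are not dimension-free. Our bound involves none of these quantities.

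\subsection{Ideas Used in the Proofs}

The Hessian decomposition in Lemma \ref{lem:flat} is the one used to show weak convexity of wide nets \cite{RK}. That a few non-convex directions cost a fixed power of $1/\varepsilon$ goes back to Vavasis \cite{Vavasis} for quadratic programs. Subtracting the linear Gaussian part of a stochastic evolution is a standard device \cite{DD}. Our reference trajectory comes from the Lyapunov--Perron method, in the form used for Levinson's theorem on summable perturbations \cite{BenzaidLutz}. Near-convexity on small balls is exploited in \cite{Carmon}. The statistical step follows the approach to uniform convergence of gradients in \cite{FSS}. Our contribution is to show that, for these nets, such tools give a sharp and size-independent bound on the probability of reaching the global minimum.

\section{The Mathematical Setup of Neural Nets and Restarted LMC}

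We identify $\R^{p\times d}$ with $\R^{pd}$, so that $\norm{W}$ is the Frobenius norm. For Hessians and other linear maps on this space, $\norm{\cdot}$ is the operator norm.

\begin{definition}[\textbf{Depth-2 Nets and Their Losses}]\label{def:loss}
Fix $a\in\R^p$. For $W\in\R^{p\times d}$ with rows $w_j$, let $f(x;W)=\sum_{j=1}^p a_j\sigma(w_j\cdot x)$. The data $(x_i,y_i)_{i\le n}$ are i.i.d.\ from any distribution with $\norm x\le B_x$ and $|y|\le B_y$, and $\E_n$ denotes the average over them. The loss is either $\ell(u,y)=\frac12(u-y)^2$ (MSE), or $\ell(u,y)=\log(1+e^{-yu})$ with $y=\pm1$ and $B_y=1$ (BCE). For $\lambda>0$ put
\[
G(W)=\E_n\,\ell(f(x;W),y),\qquad F(W)=G(W)+\tfrac\lambda2\norm W^2,\qquad \cR(W)=\E F(W).
\]
The minima of $F$ and $\cR$ are denoted by $F^*$ and $\cR^*$.
\end{definition}

Write $f_0=f(x;0)=\sigma(0)\sum_ja_j$, $F_0=(B_y+|f_0|)^2$ and $R=1+\sqrt{2(F_0+1)/\lambda}$. For both losses,
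\begin{equation}\label{eq:level}
F(0)\le F_0,\qquad\text{and}\qquad F(W)\le F_0+1\ \Longrightarrow\ \norm W\le R .
\end{equation}
The same holds for $\cR$. In particular, all global minimizers of $F$ and of $\cR$ have norm at most $R$.

\begin{definition}[\textbf{Properties of the Activation}]
We assume that $\sigma\in C^3(\R)$, with $|\sigma'|\le M_1$ and $|\sigma''|\le M_2$ on $\R$. Let $M_3$ be the maximum of $|\sigma'''|$ on $[-RB_x-1,RB_x+1]$.
\end{definition}

This covers every activation allowed in \cite{KJM}, and also SoftPlus, GELU and SiLU.

\begin{definition}[\textbf{Scale and Flat Dimension}]\label{def:scale}
Let $A_0=0$ if $\sigma$ is odd, and $A_0=|\sum_ja_j|$ otherwise. The \emph{scale} is any number $K\ge2$ that bounds
\[
B_x,\quad B_y,\quad \norm a,\quad A_0,\quad |\sigma(0)|,\quad M_1,\quad M_2,\quad M_3,\quad \lambda,\quad 1/\lambda .
\]
Let $c=M_2B_x^2(B_y+|f_0|)$ for MSE and $c=M_2B_x^2$ for BCE. The \emph{flat dimension} is
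\begin{equation}\label{eq:k}
k=\sum_{j=1}^p\min\Big\{d,\Big\lfloor\frac{2c|a_j|}{\lambda}\Big\rfloor\Big\}\ \le\ \frac{4c^2\norm a^2}{\lambda^2}.
\end{equation}
\end{definition}

The inequality in \eqref{eq:k} holds because $\lfloor t\rfloor\le t^2$ for $t\ge0$. Each of $|f_0|$, $F_0$, $R$ and $k$ is at most an absolute power of $K$.

\begin{remark}
Our results hold for every $a$, and they are width-independent whenever $K$ is. As in \cite{KJM}, this requires $\norm a$ to stay bounded. For activations that are not odd it also requires $|\sum_ja_j|$ to stay bounded. Both hold with high probability for the choice made in \cite{KJM}, namely $a=b/\sqrt p$ with $b$ standard Gaussian.
\end{remark}

The next two lemmas contain what the optimization proof needs to know about the net. They hold for every sample and every global minimizer $W^*$ of $F$, and we write $H=\nabla^2F(W^*)$. The proofs are in Appendix \ref{app:lemmas}.

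\begin{lemma}[\textbf{Insensitivity to Gaussian Perturbations}]\label{lem:noise}
There is an absolute constant $C_0\ge2$ such that the following holds with $\Gamma=K^{C_0}$. There is a continuous $\zeta:\R^{p\times d}\to[0,\infty)$ with $\zeta(0)=0$ such that
\begin{enumerate}
\item[(i)] $\norm{\nabla^2F(W)}\le\Gamma$ for $\norm W\le4R$;
\item[(ii)] $\norm{\nabla G(W+Z)-\nabla G(W)}\le\zeta(Z)$ for $\norm W\le4R$ and all $Z$;
\item[(iii)] $\norm{\nabla^2F(W^*+U+Z)-H}\le\Gamma\norm U+\zeta(Z)$ for all $U$ and $Z$;
\item[(iv)] $\E\,\zeta(Z)^2\le\Gamma^2v$ if $Z\sim\cN(0,vI)$ and $0\le v\le1$.
\end{enumerate}
\end{lemma}

Thus a Gaussian perturbation of norm about $\sqrt{pdv}$ affects the data term as if its norm were $\sqrt v$.

\begin{lemma}[\textbf{Few Flat Directions}]\label{lem:flat}
$H$ is positive semidefinite and has at most $k$ eigenvalues smaller than $\lambda/2$, counted with multiplicity.
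\end{lemma}

\subsection{The Restarted Langevin Monte Carlo Algorithm}

\begin{definition}[\textbf{Restarted LMC}]\label{def:alg}
A \emph{run} draws $W_0\sim\cN(0,\tau I)$ and performs $N$ steps of \eqref{eq:lmc}. Restarted LMC performs $M$ independent runs on the same sample. Among their $M$ last iterates and the zero matrix, it returns a point $\widehat W$ with the smallest value of $F$.
\end{definition}

For $s>0$, a run is exactly the LMC of \cite{KJM}, whose step size is $h=\eta s/2$.

\section{Main Result on Restarted LMC Learning Nets of Any Width in Polynomial Time}

Given $\varepsilon\in(0,1]$, set
\begin{equation}\label{eq:constants}
\delta=\frac{\lambda}{16\Gamma},\qquad \tau=\Big(\frac{\lambda\delta}{120\Gamma}\Big)^2,\qquad r=\min\Big\{\delta,\Big(\frac{\varepsilon}{100\Gamma}\Big)^{1/3}\Big\},\qquad q=e^{-4R^2/\tau-6(k+1)}\,\varepsilon^{k/3}.
\end{equation}
We call $(\eta,N,s)$ \emph{admissible} if, with $T=N\eta$,
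\begin{equation}\label{eq:adm}
0<\eta\le\frac1\Gamma,\qquad T\ge\frac5{\Gamma r}+\frac1\lambda\log\frac{20pd}{r^3},\qquad 0\le s\le\lambda\min\Big\{\frac{r^3}{20pd},\Big(\frac{r}{120\Gamma T}\Big)^2\Big\}.
\end{equation}

\begin{theorem}[\textbf{Risk Minimization by Restarted LMC}]\label{thm:main}
There is an absolute constant $C$ such that the following holds for both losses, all $p,d,n\ge1$, all $\lambda>0$ and all $\varepsilon\in(0,1]$. Let $(\eta,N,s)$ be admissible and let $M=\lceil q^{-1}\log((F_0+2)/\varepsilon)\rceil$. Then
\begin{equation}\label{eq:main}
\E\,\cR(\widehat W)-\cR^*\ \le\ 2\varepsilon+\frac{K^C}{\sqrt n}.
\end{equation}
If also $\cR(W)-\cR^*\ge\frac\alpha2\operatorname{dist}(W,\operatorname{argmin}\cR)^2$ for some $\alpha>0$ and all $\norm W\le R$, then
\begin{equation}\label{eq:fast}
\E\,\cR(\widehat W)-\cR^*\ \le\ 4\varepsilon+\frac{K^C}{\alpha n}.
\end{equation}
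With $\eta=1/\Gamma$ and the least admissible $N$, the cost is
\begin{equation}\label{eq:cost}
N\le K^C\big(\varepsilon^{-1/3}+\log(pd)\big),\qquad M\le e^{K^C}\,\varepsilon^{-k/3}\log(2/\varepsilon).
\end{equation}
\end{theorem}

\begin{remark}
One step costs $O(npd)$ operations. At fixed scale, the total time is therefore $pd\log(2pd)\cdot\mathrm{poly}(1/\varepsilon)$. Only neurons with $2c|a_j|\ge\lambda$ contribute to $k$. If there are none, then $k=0$ and $O(\log(2/\varepsilon))$ runs suffice.
\end{remark}

Theorem \ref{thm:main} is proved in Appendix \ref{app:risk}. It rests on the following statement about one run, which is proved in Appendix \ref{app:onerun}.

\begin{theorem}[\textbf{Success Probability of One Run}]\label{thm:onerun}
For every sample and every admissible $(\eta,N,s)$, a run satisfies
\[
\Prob\big(F(W_N)\le F^*+\varepsilon\big)\ \ge\ q .
\]
\end{theorem}

\subsection{Sketch of the Proof of Theorem \ref{thm:main}}

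The probability that $W_0$ lies within constant distance of $W^*$ is exponentially small in $pd$, so a local convergence theorem cannot be applied directly. We write $W_t=W^*+U_t+Z_t$, where $Z_t$ is the Gaussian process produced by the initialization, the noise and the weight decay alone. Although $Z_t$ is large at first, Lemma \ref{lem:noise} shows that it perturbs the dynamics of $U_t$ only slightly. The argument then has four parts.

(i) For most realizations of $(Z_t)$, there is a value of $U_0$ in the flat eigenspace of $H$ from which $U_t$ decays geometrically to size $r\asymp\varepsilon^{1/3}$. By Lemma \ref{lem:flat}, this eigenspace has dimension at most $k$.

(ii) Every $U_0$ within distance $r$ of that value also leads to an $\varepsilon$-optimal point. The reason is that $F$ is convex up to an error $O(r^3)$ within distance $O(r)$ of $W^*$.

(iii) Hitting this ball of dimension at most $k$ costs a factor of order $r^k$. Moving the mean of the Gaussian from $0$ to $W^*+U_0$ costs a factor that does not depend on the dimension.

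(iv) A size-independent uniform bound on $\nabla F-\nabla\cR$ transfers the result to the population risk.

\section{Lower Bounds for LMC With and Without Restarts}

Our first lower bound lies inside the setting of \cite{KJM}. It shows that no estimate of the Poincar\'e constant can make their single-run guarantee polynomial in the worst case. The mechanism is classical metastability (see \cite{MS}), which we establish directly for the discrete chain on a neural loss.

\begin{theorem}[\textbf{One Run Needs Exponential Time}]\label{thm:single}
Let $pd\ge2$, $\sigma=\tanh$, $a=(\frac12,0,\dots,0)$ and $\lambda=1$, and use the MSE loss. Let $W_0$ have any law and be independent of the sample and the noise. There is a data distribution with $B_x=1$ and $B_y=64$ such that, for all $n,N\ge1$, $s\ge0$, $0<\eta\le\frac1{10}$ and $0<\varepsilon<\frac18$,
\[
\E\,\cR(W_N)-\cR^*\le\varepsilon\quad\Longrightarrow\quad N\ge\frac14\exp\Big(\frac{pd-1}{5184\,\varepsilon}\Big).
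\]
\end{theorem}

The threshold of \cite{KJM} for this instance is $\lambda_c=2B_x^2\norm a^2=\frac12<\lambda$. The scale is $K=64$, so at fixed $\varepsilon$ restarted LMC needs only $O(\log(pd))$ steps in total.

\begin{theorem}[\textbf{The Exponent $k/3$ Is Sharp}]\label{thm:sharp}
Let $p\ge1$, $d=1$ and $a_j=\lambda=p^{-1/2}$ for all $j$. Use the MSE loss with all data equal to $(1,1)$, so that $\cR=F$. There are $\varepsilon_p,\eta_p>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_p]$ there is a smooth $\sigma$ with $\sigma(0)=0$, bounded together with its first three derivatives by an absolute constant, such that $k=p=\lambda^{-2}$, $F(0)>F^*+\varepsilon$, and
\[
\Prob\big(F(W_N)\le F^*+\varepsilon\big)\le\tau^{-k/2}(2\varepsilon/\lambda)^{k/3}
\]
for every run with $s=0$, $\eta\le\eta_p$, any $\tau>0$ and any length $N$.
\end{theorem}

In this family the scale $K$, and hence the $\tau$ of \eqref{eq:constants}, does not depend on $\varepsilon$. So the power of $\varepsilon$ in Theorem \ref{thm:onerun} cannot be lowered, and $\Omega(\varepsilon^{-k/3})$ runs are needed to succeed with probability $\frac12$. The order $\lambda^{-2}$ of the exponent is also correct. Both lower bounds are proved in Appendix \ref{app:A}.

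\section{Discussion}

For these nets, optimization is much cheaper than mixing at the temperature that optimization requires. In our proof the exploration is done by the initialization. The Langevin noise is tolerated but never used.

Several questions remain. (a) The factor $e^{K^C}$ is far too large to guide practice, and we have not tried to optimize it. (b) The activation in Theorem \ref{thm:sharp} varies with $\varepsilon$, so a fixed analytic activation such as $\tanh$ may admit a smaller exponent. (c) In the mean-field scaling $\lambda$ is of order $1/p$, so $K$ grows with the width and our bound is not polynomial there. (d) Our proof of Lemma \ref{lem:noise} uses that the outer layer is fixed, as it is in \cite{KJM}. We do not know whether a size-independent number of restarts suffices when both layers are trained.

\appendix

\section{Proofs of the Success Probability and of the Lower Bounds}\label{app:A}

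\subsection{Proof of Theorem \ref{thm:onerun}}\label{app:onerun}

Fix the sample and a global minimizer $W^*$. Since $\lambda\le\Gamma$, we have $r\le\delta\le\frac1{16}$ and $\eta\lambda\le1$. Lemmas \ref{lem:noise}(i) and \ref{lem:flat} give $0\preceq\eta H\preceq I$.

Let $\cE$ be the span of the eigenvectors of $H$ with eigenvalue below $\lambda/2$, so that $\dim\cE\le k$. Let $P$ be the orthogonal projection onto $\cE$, and let $Q=I-P$. Put
\[
\kappa=1-\frac{\eta\lambda}2\in[\tfrac12,1),\qquad N_1=\min\{t\ge0:\delta\kappa^t\le r\},\qquad N_2=\Big\lceil\frac4{\eta\Gamma r}\Big\rceil .
\]
Then $\sum_{t\ge0}\eta\kappa^t=2/\lambda$ and $\eta N_1\le\eta+\frac2\lambda\log\frac\delta r$. Since $2\Gamma\delta/\lambda=\frac18$,
\begin{equation}\label{eq:N1}
\Gamma r\eta N_1\le r+\frac18\cdot\frac r\delta\log\frac\delta r\le\frac1{16}+\frac1{8e}<\frac18 .
\end{equation}
Hence $\eta(N_1+N_2)\le5/(\Gamma r)$, and so $N_1+N_2\le N$.

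\textbf{Step 1: Splitting off the Gaussian part.}
Let $Z_0\sim\cN(0,\tau I)$ be independent of $\xi=(\xi_t)$, and let $Z_{t+1}=(1-\eta\lambda)Z_t+\sqrt{\eta s}\,\xi_t$. Write $\zeta_t=\zeta(Z_t)$ and $\Phi(U)=F(W^*+U)-F^*$, and define
\[
e_t(U)=\nabla G(W^*+U+Z_t)-\nabla G(W^*+U),\qquad g_t(U)=\nabla\Phi(U)-HU+e_t(U).
\]
For $u\in\cE$, the recursion \eqref{eq:lmc} started at $W^*+u+Z_0$ has iterates $W_t=W^*+U_t+Z_t$, where $U_0=u$ and
\begin{equation}\label{eq:U}
U_{t+1}=U_t-\eta\big(\nabla\Phi(U_t)+e_t(U_t)\big)=(I-\eta H)U_t-\eta g_t(U_t).
\end{equation}
The derivative of $g_t$ is $Dg_t(U)=\nabla^2F(W^*+U+Z_t)-H$. Lemma \ref{lem:noise} gives
\begin{equation}\label{eq:g}
\norm{g_t(0)}\le\zeta_t,\qquad\norm{Dg_t(U)}\le\Gamma\norm U+\zeta_t,\qquad\norm{e_t(U)}\le\zeta_t\ \text{ if }\norm U\le3R .
\end{equation}
Since $\Phi(0)=0$ and $\nabla\Phi(0)=0$, part (iii) of that lemma with $Z=0$ also gives
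\begin{equation}\label{eq:taylor}
\norm{\nabla\Phi(U)-HU}\le\tfrac\Gamma2\norm U^2,\qquad\Phi(U)\le\tfrac12\ip U{HU}+\tfrac\Gamma6\norm U^3 .
\end{equation}

\textbf{Step 2: A good event.}
Let $\Pi$ be the orthogonal projection onto $\cE+\R W^*$. Let $\Omega$ be the event, determined by $(Z_0,\xi)$, on which the following five bounds hold:
\begin{gather*}
\text{(E1) }\sum_{t<N_1}\eta\kappa^{-t}\zeta_t\le\frac\delta4,\qquad
\text{(E2) }\sum_{N_1\le t<N}\eta\zeta_t\le r,\qquad
\text{(E3) }\sum_{N_1\le t<N}\eta\zeta_t^2\le\Gamma r^3,\\
\text{(E4) }\norm{Z_N}^2\le r^3,\qquad
\text{(E5) }\norm{\Pi Z_0}^2\le10(k+1)\tau .
\end{gather*}
We claim that $\Prob(\Omega)\ge\frac12$. We have $Z_t\sim\cN(0,v_tI)$ with $v_t\le\tau(1-\eta\lambda)^{2t}+s/\lambda\le1$. By Lemma \ref{lem:noise}(iv), \eqref{eq:constants} and \eqref{eq:adm},
\[
\E\zeta_t^2\le\Big(\frac{\lambda\delta}{120}\Big)^2(1-\eta\lambda)^{2t}+\Big(\frac r{120T}\Big)^2,\qquad
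\E\zeta_t\le\frac{\lambda\delta}{120}(1-\eta\lambda)^t+\frac r{120T}.
\]
Note that $1-\eta\lambda\le\kappa^2$, so $(1-\eta\lambda)^{N_1}\le(r/\delta)^2$. Also $\kappa^{-t}<\delta/r$ for $t<N_1$. The left sides of (E1), (E2) and (E3) therefore have expectations at most
\[
\frac{2\delta}{120}+\frac\delta{120}=\frac\delta{40},\qquad
\frac{r^2}{120\delta}+\frac r{120}\le\frac r{60},\qquad
\frac1{120^2}\Big(\frac{\lambda r^4}{\delta^2}+\frac{r^2}T\Big)\le\frac{17\,\Gamma r^3}{120^2},
\]
respectively. The last bound uses $\lambda/\delta=16\Gamma$ and $T\ge5/(\Gamma r)$. Moreover,
\[
\E\norm{Z_N}^2\le pd\,(e^{-2\lambda T}+s/\lambda)\le r^3/10,\qquad \E\norm{\Pi Z_0}^2\le(k+1)\tau .
\]
By Markov's inequality each of the five bounds fails with probability at most $\frac1{10}$, which proves the claim.

In Steps 3--6 we fix an outcome in $\Omega$, so these steps are deterministic.

\textbf{Step 3: A reference trajectory.}
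We show that there is $\bar u\in\cE$ such that the solution $\bar U_t$ of \eqref{eq:U} with $\bar U_0=\bar u$ satisfies
\begin{equation}\label{eq:ref}
\norm{\bar U_t}\le\delta\kappa^t\qquad(0\le t\le N_1).
\end{equation}
In the variables $V_t=\kappa^{-t}U_t$, the recursion \eqref{eq:U} reads $V_{t+1}=AV_t-\eta\phi_t(V_t)$, where
\[
A=\kappa^{-1}(I-\eta H),\qquad\phi_t(V)=\kappa^{-t-1}g_t(\kappa^tV).
\]
The eigenvalues of $A$ lie in $[0,1]$ on $\cE^\perp$ and exceed $1$ on $\cE$. Thus $\norm{A^mQ}\le1$ and $\norm{A^{-m}P}\le1$ for $m\ge0$, where the inverse is taken on $\cE$. By \eqref{eq:g}, $\norm{\phi_t(0)}\le2\kappa^{-t}\zeta_t$, and $\phi_t$ is Lipschitz on $\{\norm V\le\delta\}$ with constant $2(\Gamma\delta\kappa^t+\zeta_t)$.

On sequences $V=(V_t)_{0\le t\le N_1}$ with $\max_t\norm{V_t}\le\delta$, define
\[
(\mathcal TV)_t=-\sum_{0\le i<t}\eta A^{t-1-i}Q\,\phi_i(V_i)+\sum_{t\le i<N_1}\eta A^{t-1-i}P\,\phi_i(V_i).
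\]
By (E1), $\max_t\norm{(\mathcal T0)_t}\le\delta/2$. Again by (E1), the Lipschitz constant of $\mathcal T$ in the maximum norm is at most
\[
\sum_{i<N_1}2\eta(\Gamma\delta\kappa^i+\zeta_i)\le\frac{4\Gamma\delta}\lambda+\frac\delta2\le\frac12 .
\]
So $\mathcal T$ maps this set of sequences to itself and has a fixed point $V$. From the definition of $\mathcal T$,
\[
V_{t+1}-AV_t=-\eta(Q+P)\phi_t(V_t)=-\eta\phi_t(V_t)\qquad(t<N_1),
\]
and $V_0\in\cE$. Taking $\bar u=V_0$ gives \eqref{eq:ref}.

\textbf{Step 4: Nearby trajectories stay close.}
Let $u\in\cE$ satisfy $\norm{u-\bar u}\le r$. Let $U_t$ solve \eqref{eq:U} from $u$, and put $D_t=U_t-\bar U_t$. For $t<N_1$, the bounds \eqref{eq:g}, \eqref{eq:ref} and $\norm{I-\eta H}\le1$ give
\[
\norm{D_{t+1}}\le\big(1+\eta(\Gamma\delta\kappa^t+\Gamma\norm{D_t}+\zeta_t)\big)\norm{D_t}.
\]
If $\norm{D_i}\le2r$ for all $i\le t$, then \eqref{eq:N1} and (E1) yield
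\[
\norm{D_{t+1}}\le r\exp\Big(\frac{2\Gamma\delta}\lambda+2\Gamma r\eta N_1+\frac\delta4\Big)\le r\exp\Big(\frac18+\frac14+\frac1{64}\Big)<2r .
\]
By induction $\norm{D_{N_1}}\le2r$, and therefore $\norm{U_{N_1}}\le3r$.

\textbf{Step 5: The loss drops to order $r^3$.}
Since $0\preceq\eta H\preceq I$, we have $\norm{(I-\eta H)U}^2\le\norm U^2-\eta\ip U{HU}$. Suppose that $\norm{U_t}\le4r$ and $\ip{U_t}{HU_t}>72\Gamma r^3$. Then \eqref{eq:U}, \eqref{eq:g} and \eqref{eq:taylor} give
\[
\norm{U_{t+1}}\le\norm{U_t}-\frac{\eta\ip{U_t}{HU_t}}{2\norm{U_t}}+\eta(8\Gamma r^2+\zeta_t)\le\norm{U_t}-\eta\Gamma r^2+\eta\zeta_t .
\]
Let $t_*$ be the first $t\ge N_1$ with $\ip{U_t}{HU_t}\le72\Gamma r^3$. By induction and (E2),
\[
\norm{U_t}\le4r-(t-N_1)\eta\Gamma r^2\qquad\text{for }N_1\le t\le\min\{t_*,N\}.
\]
If $t_*>N_1+N_2$, this forces $U_{N_1+N_2}=0$, which contradicts the definition of $t_*$. Hence $t_*\le N_1+N_2\le N$ and $\norm{U_{t_*}}\le4r$. By \eqref{eq:taylor},
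\[
\Phi(U_{t_*})\le36\Gamma r^3+\tfrac{64}6\Gamma r^3\le47\Gamma r^3 .
\]

\textbf{Step 6: The loss stays low.}
Suppose that $\Phi(U)\le1$. By \eqref{eq:level}, $\norm{W^*+U}\le R$. Hence $\norm U\le2R$, and Lemma \ref{lem:noise}(i) gives $\norm{\nabla\Phi(U)}\le2\Gamma R$ and
\begin{equation}\label{eq:smooth}
\Phi(U+Y)\le\Phi(U)+\ip{\nabla\Phi(U)}Y+\tfrac\Gamma2\norm Y^2\qquad\text{for }\norm Y\le3R .
\end{equation}
Let $t_*\le t<N$ and suppose that $\Phi(U_t)\le1$. Write $b=\nabla\Phi(U_t)$ and $e=e_t(U_t)$. By (E2), the step $-\eta(b+e)$ has norm at most $2R+r\le3R$. So \eqref{eq:smooth} and $\eta\Gamma\le1$ give
\[
\Phi(U_{t+1})-\Phi(U_t)\le-\eta\ip b{b+e}+\tfrac\eta2\norm{b+e}^2=\tfrac\eta2\big(\norm e^2-\norm b^2\big)\le\tfrac\eta2\zeta_t^2 .
\]
By induction and (E3), $\Phi(U_t)\le48\Gamma r^3\le1$ for all $t_*\le t\le N$.

Taking $Y=-\nabla\Phi(U_N)/\Gamma$ in \eqref{eq:smooth} and using $\Phi\ge0$ shows that $\norm{\nabla\Phi(U_N)}^2\le2\Gamma\Phi(U_N)$. Taking $Y=Z_N$ and using (E4) then gives
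\[
F(W_N)-F^*=\Phi(U_N+Z_N)\le2\Phi(U_N)+\Gamma\norm{Z_N}^2\le97\Gamma r^3\le\varepsilon .
\]

\textbf{Step 7: Moving the mean back to the origin.}
Let $\mathcal S(w,\xi)$ be the indicator that \eqref{eq:lmc}, started at $w$ and driven by $\xi$, ends with $F(W_N)\le F^*+\varepsilon$. Let $\nu$ be the uniform probability measure on $\{u\in\cE:\norm u\le2\delta\}$, which is a point mass if $\cE=\{0\}$. This ball contains the ball of radius $r$ about $\bar u$ in $\cE$. Steps 3--6 therefore show that, on $\Omega$,
\[
\int\mathcal S(W^*+u+Z_0,\xi)\,\nu(du)\ge\Big(\frac r{2\delta}\Big)^{\dim\cE}\ge\Big(\frac r{2\delta}\Big)^k .
\]
Let $\varphi$ be the density of $\cN(0,\tau I)$. For $u$ in the support of $\nu$, the shift $m=W^*+u$ satisfies $\norm m\le2R$ and $\Pi m=m$. On $\Omega$, (E5) gives
\[
\frac{\varphi(m+Z_0)}{\varphi(Z_0)}=\exp\Big(-\frac{\norm m^2+2\ip m{\Pi Z_0}}{2\tau}\Big)\ge\exp\Big(-\frac{\norm m^2}\tau-\frac{\norm{\Pi Z_0}^2}{2\tau}\Big)\ge e^{-4R^2/\tau-5(k+1)} .
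\]
For each fixed $u$, a change of variables shows that the success probability of a run equals
\[
\E\Big[\mathcal S(m+Z_0,\xi)\,\frac{\varphi(m+Z_0)}{\varphi(Z_0)}\Big].
\]
Average over $\nu$, apply Fubini's theorem and restrict to $\Omega$. The success probability is then at least
\[
\tfrac12\,e^{-4R^2/\tau-5(k+1)}\Big(\frac r{2\delta}\Big)^k .
\]
Finally, $\Gamma\ge K^2$ implies $100\Gamma\delta^3\le1$, so $r\ge\delta\varepsilon^{1/3}$. The last display is therefore at least $q$. \qed

\subsection{Proof of Theorem \ref{thm:single}}

Let $w$ denote the $(1,1)$ entry of $W$, and let $w_t$ be its value at step $t$. Negating all labels has the same effect as negating $w$, so we may assume that $\Prob(w_0\le0)\ge\frac12$. With $\mathbf e$ the first basis vector of $\R^d$, let the data be $(\mathbf e,-17)$ or $(\mathbf e/4,64)$, each with probability $\frac12$. If $\pi$ is the fraction of samples of the first kind, then $G$ depends only on $w$:
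\[
G(w)=\frac\pi2\Big(\frac12\tanh w+17\Big)^2+\frac{1-\pi}2\Big(\frac12\tanh\frac w4-64\Big)^2 .
\]
Since $\tanh$ and its first two derivatives are bounded by $1$, we have $|G''|\le9$. If $\pi\ge\frac12$, then $G'(0)=\frac{17}2\pi-8(1-\pi)\ge\frac14$, and so
\begin{equation}\label{eq:barrier}
G'\ge0\quad\text{on }[-\tfrac1{36},\tfrac1{36}].
\end{equation}

\textbf{Step 1: The half-line $w\le\frac1{36}$ is suboptimal.}
Let $W'$ collect the other $pd-1$ entries of $W$. Then $\cR(W)=\cR(0)+h(w)+\frac12\norm{W'}^2$, where
\[
h(w)=\frac{w^2}2+\frac{17}4\tanh w-16\tanh\frac w4+\frac{\tanh^2w+\tanh^2(w/4)}{16}.
\]
For $u\ge0$, concavity gives $4\tanh(u/4)\ge\tanh u$, so $h(-u)\ge u^2/2-u/4\ge-\frac1{32}$. By \eqref{eq:barrier} with $\pi=\frac12$, we have $h\ge0$ on $[0,\frac1{36}]$. Since $\tanh\frac34>0.635$,
\[
h(3)\le4.5+4.25-10.16+0.125<-1.28 .
\]
Hence $\cR(W)-\cR^*\ge1$ whenever $w\le\frac1{36}$.

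\textbf{Step 2: The noise must be small.}
Let $z_0=0$ and $z_{t+1}=(1-\eta)z_t+\sqrt{\eta s}\,(\xi_t)_{11}$. The variance $v_t$ of $z_t$ is nondecreasing in $t$. Each entry of $W'_N$ is a multiple of its initial value plus an independent $\cN(0,v_N)$ variable. The hypothesis therefore gives
\[
\varepsilon\ge\tfrac12\E\norm{W_N'}^2\ge\tfrac12(pd-1)v_N .
\]
Suppose that $N$ is smaller than the claimed bound. By the Gaussian tail bound and a union bound,
\[
\Prob\Big(\max_{t\le N}|z_t|>\frac1{36}\Big)\le2N\exp\Big(-\frac{pd-1}{5184\,\varepsilon}\Big)\le\frac12 .
\]

\textbf{Step 3: Small noise does not cross the barrier.}
The events $\{w_0\le0\}$, $\{\pi\ge\frac12\}$ and $\{\max_{t\le N}|z_t|\le\frac1{36}\}$ are independent, and each has probability at least $\frac12$. Suppose that all three occur. The sequence $u_t=w_t-z_t$ satisfies
\[
u_{t+1}=u_t-\eta\big(u_t+G'(u_t+z_t)\big).
\]
The right side is nondecreasing in $u_t$, because $\eta\le\frac1{10}$. By \eqref{eq:barrier} it is nonpositive at $u_t=0$. So $u_t\le0$ for all $t\le N$, and $w_N\le\frac1{36}$. By Step 1, the expected excess risk is at least $\frac18>\varepsilon$, which is a contradiction. \qed

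\subsection{Proof of Theorem \ref{thm:sharp}}

Fix a smooth, even, compactly supported $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$. Fix also a smooth even $\psi\ge0$ that is constant on $[2,\infty)$ and satisfies
\[
\psi(0)\ge1,\qquad\psi(\tfrac12)=0,\qquad\psi\ge1\text{ on }[1,\infty),\qquad\psi'(1)=-1 .
\]
Put $\gamma=(2\varepsilon/\lambda)^{1/3}$, which we take small in terms of $p$, and define
\[
\sigma(u)=\tfrac12\chi(u)u^2-\gamma^3\big(\psi(u/\gamma)-\psi(0)\big).
\]
Then $\sigma(0)=0$, and for $\gamma\le1$ the function $\sigma$ and its first three derivatives are bounded by an absolute constant. For small $\gamma$ we have $M_2\ge\sigma''(0)\ge\frac12$. Since $c=M_2$, $a_j=\lambda$ and $d=1$, \eqref{eq:k} gives $k=p$. With $f=\lambda\sum_j\sigma(w_j)$ and $F_1=\frac12-p\lambda\gamma^3\psi(0)$,
\[
F(W)=F_1+\tfrac12f^2+\lambda\sum_j\Big[\tfrac12(1-\chi(w_j))w_j^2+\gamma^3\psi(w_j/\gamma)\Big].
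\]
Evaluating at $w_j=\gamma/2$ for all $j$ gives $F^*\le F_1+O_p(\gamma^4)$. At the origin, and outside the cube $\mathcal C=(-\gamma,\gamma)^p$, we have $F\ge F_1+\lambda\gamma^3$. For small $\gamma$, all these points therefore have $F>F^*+\varepsilon$.

We claim that a gradient step cannot enter $\mathcal C$ from outside. The Hessian of $F$ is bounded on $\R^p$ by some $\beta_p$ that does not depend on $\gamma$. Take $\eta_p=\min\{1,1/(2\beta_p)\}$, and suppose that $W^+=W-\eta\nabla F(W)\in\mathcal C$. As $F$ is even, $\nabla F(0)=0$, and so $\norm W\le2\norm{W^+}\le2\sqrt p\,\gamma<1$. At such a point $\chi=1$ near each $w_j$, $f=O_p(\gamma^2)$ and $\sigma'(w_j)=O_p(\gamma)$. Hence, for small $\gamma$,
\[
w_j^+=\big[w_j-\eta\lambda\gamma^2\psi'(w_j/\gamma)\big]-\eta\lambda f\sigma'(w_j),\qquad|f\sigma'(w_j)|\le\gamma^2 .
\]
For small $\gamma$ the bracket is an increasing function of $w_j$, and its value at $w_j=\gamma$ is $\gamma+\eta\lambda\gamma^2$. So $w_j\ge\gamma$ would imply $w_j^+\ge\gamma$. By symmetry, $w_j\le-\gamma$ would imply $w_j^+\le-\gamma$. Thus $W\in\mathcal C$, as claimed.

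A successful run must therefore start in $\mathcal C$. This has probability at most $(2\gamma/\sqrt{2\pi\tau})^p\le\tau^{-p/2}(2\varepsilon/\lambda)^{p/3}$. \qed

\section{Risk Minimization under Restarted LMC}

\paragraph{Overview of the Proof}
Appendix \ref{app:lemmas} proves the two lemmas used above. Appendix \ref{app:unif} bounds the gap between the empirical and population gradients, and Appendix \ref{app:risk} deduces Theorem \ref{thm:main}. We write $X\lesssim Y$ if $X\le K^{C}Y$ for an absolute constant $C$. Derivatives of $\ell$ are taken in its first argument, and derivatives of $f$ are taken in $W$.

\subsection{Smoothness and Curvature of the Neural Losses}\label{app:lemmas}

For both losses, $0\le\ell''\le1$ and $|\ell'''|\le1$. The $j$-th row of $\nabla f(x;W)$ is $a_j\sigma'(w_j\cdot x)x$. The Hessian $\nabla^2f(x;W)$ is block diagonal, with blocks $a_j\sigma''(w_j\cdot x)xx^\top$. Hence, for all $W$,
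\begin{equation}\label{eq:fbounds}
\norm{\nabla f}\le\norm aM_1B_x\lesssim1,\qquad\norm{\nabla^2f}\le\norm aM_2B_x^2\lesssim1 .
\end{equation}
In particular, $|f|\lesssim1$ and $|\ell'(f,y)|\lesssim1$ when $\norm W\le4R$. We also have
\begin{equation}\label{eq:hess}
\nabla G=\E_n[\ell'\,\nabla f],\qquad\nabla^2F=\lambda I+\E_n\big[\ell''\,\nabla f\otimes\nabla f+\ell'\,\nabla^2f\big].
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
By \eqref{eq:fbounds} and \eqref{eq:hess}, $\norm{\nabla^2F(W)}\lesssim1$ for $\norm W\le4R$. This will give (i). For $Z$ with rows $z_j$, define
\[
\rho_x(Z)=\Big(\sum_ja_j^2(z_j\cdot x)^2\Big)^{1/2},\qquad\theta_x(Z)=\rho_x(Z)+|f(x;Z)-f_0| .
\]

\emph{Gradients.} Since $\sigma'$ is $M_2$-Lipschitz, for all $W$ and $Z$ we have
\begin{equation}\label{eq:d1}
\norm{\nabla f(x;W+Z)-\nabla f(x;W)}\le M_2B_x\,\rho_x(Z).
\end{equation}
Integrating along the segment from $0$ to $W$ gives
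\[
f(x;W+Z)-f(x;W)=f(x;Z)-f_0+\int_0^1\ip{\nabla f(x;tW+Z)-\nabla f(x;tW)}W\,dt .
\]
Together with \eqref{eq:d1}, this shows that
\begin{equation}\label{eq:d0}
|f(x;W+Z)-f(x;W)|\lesssim\theta_x(Z)\qquad\text{for }\norm W\le4R .
\end{equation}
Write the increment of $\ell'\,\nabla f$ as the increment of $\ell'$ times $\nabla f(x;W+Z)$, plus $\ell'(f(x;W),y)$ times the increment of $\nabla f$. Then \eqref{eq:fbounds}, \eqref{eq:d1} and \eqref{eq:d0} give
\begin{equation}\label{eq:gradinc}
\norm{\nabla G(W+Z)-\nabla G(W)}\lesssim\E_n\theta_x(Z)\qquad\text{for }\norm W\le4R .
\end{equation}

\emph{Hessians.} For $|u|\le RB_x$ and any real $z$, we have $|\sigma''(u+z)-\sigma''(u)|\le\max\{M_3,2M_2\}|z|$. This follows by treating $|z|\le1$ and $|z|>1$ separately. As $\nabla^2f$ is block diagonal, for any $Y$ with rows $Y_j$,
\begin{equation}\label{eq:d2}
\norm{\nabla^2f(x;W^*+Y)-\nabla^2f(x;W^*)}\lesssim\max_j|a_j||Y_j\cdot x|\le\rho_x(Y).
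\end{equation}
Also $\rho_x(U+Z)\le\norm aB_x\norm U+\rho_x(Z)$. By \eqref{eq:fbounds}, \eqref{eq:d1}, \eqref{eq:d0} and \eqref{eq:d2}, each of $f$, $\nabla f$ and $\nabla^2f$ changes by $\lesssim\norm U+\theta_x(Z)$ between $W^*$ and $W^*+U+Z$. The same is then true of $\ell'$ and $\ell''$.

Every factor in \eqref{eq:hess} other than $\ell'$ is $\lesssim1$ everywhere, and $|\ell'|\lesssim1$ at $W^*$. Expanding the increments of the products as before, we obtain
\begin{equation}\label{eq:hessinc}
\norm{\nabla^2F(W^*+U+Z)-H}\lesssim\norm U+\E_n\theta_x(Z).
\end{equation}

\emph{Gaussian moments.} Let $Z\sim\cN(0,vI)$ with $v\le1$. For fixed $x$, the variables $z_j\cdot x$ are i.i.d.\ centred Gaussians of variance at most $vB_x^2$. Hence
\[
\E\rho_x(Z)^2\le\norm a^2B_x^2v,\qquad\operatorname{Var}f(x;Z)\le\norm a^2M_1^2B_x^2v .
\]
The mean of $f(x;Z)-f_0$ is $(\sum_ja_j)\,\E[\sigma(z_1\cdot x)-\sigma(0)]$. It vanishes if $\sigma$ is odd. Otherwise, Taylor's theorem bounds its absolute value by $\frac12A_0M_2B_x^2v$. So $\E\theta_x(Z)^2\lesssim v$, and Jensen's inequality gives $\E(\E_n\theta_x(Z))^2\lesssim v$.

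Set $\zeta(Z)=K^{C_1}\E_n\theta_x(Z)$, with $C_1$ large enough for \eqref{eq:gradinc} and \eqref{eq:hessinc}. All four claims then hold once $C_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
We have $H\succeq0$ because $W^*$ is a minimizer. Evaluate $\ell'$ at $W^*$, and consider the $d\times d$ matrix $S=M_2\,\E_n[\,|\ell'|\,xx^\top]\succeq0$. For BCE, $|\ell'|\le1$. For MSE,
\[
\E_n|\ell'|\le\sqrt{2G(W^*)}\le\sqrt{2F(0)}\le B_y+|f_0| .
\]
In both cases $\operatorname{tr}S\le c$. Dropping the positive semidefinite term that contains $\ell''$ in \eqref{eq:hess} gives
\[
H\succeq\lambda I-\operatorname{diag}(|a_1|S,\dots,|a_p|S).
\]
The block $|a_j|S$ has trace at most $c|a_j|$, so at most $\min\{d,\lfloor2c|a_j|/\lambda\rfloor\}$ of its eigenvalues exceed $\lambda/2$. The right side therefore has at most $k$ eigenvalues below $\lambda/2$. By the min--max principle, so does $H$.
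\end{proof}

\subsection{An Intermediate Result Towards the Proof of Theorem \ref{thm:main}}\label{app:unif}

\begin{lemma}[\textbf{Uniform Convergence of Gradients}]\label{lem:unif}
Let $\Delta=\sup_{\norm W\le R}\norm{\nabla F(W)-\nabla\cR(W)}$. Then $\E\Delta^2\lesssim1/n$.
\end{lemma}

\begin{proof}
For a class $\mathcal F$ of functions of $(x,y)$, let $\mathrm{Rad}(\mathcal F)=\E_\omega\sup_{h\in\mathcal F}\frac1n\sum_i\omega_ih(x_i,y_i)$, where the $\omega_i$ are independent uniform signs. We use the following case of Maurer's vector contraction inequality \cite{Maurer}. If $\Psi_1,\dots,\Psi_n:\R^2\to\R$ are $L$-Lipschitz, then
\begin{equation}\label{eq:maurer}
\E_\omega\sup_{h_1\in\mathcal F_1,\,h_2\in\mathcal F_2}\frac1n\sum_i\omega_i\Psi_i\big(h_1(x_i,y_i),h_2(x_i,y_i)\big)\le\sqrt2L\big(\mathrm{Rad}(\mathcal F_1)+\mathrm{Rad}(\mathcal F_2)\big).
\end{equation}
It suffices that $\Psi_i$ be $L$-Lipschitz on a closed rectangle containing its arguments, since we may compose it with the projection onto that rectangle.

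The class $\{x\mapsto w\cdot x:\norm w\le R\}$ has complexity at most $RB_x/\sqrt n$. Applying \eqref{eq:maurer} with $\Psi_i(u,u')=\sigma'(u)u'$ shows that
\[
\mathcal H=\{x\mapsto\sigma'(w\cdot x)(v\cdot x):\norm w\le R,\ \norm v\le1\}
\]
satisfies $\mathrm{Rad}(\mathcal H)\lesssim n^{-1/2}$. This class is symmetric and contains $0$.

Let $\norm W\le R$ and $\norm V\le1$. Since $\sum_j|a_j|\norm{v_j}\le\norm a$, the function
\[
\ip{\nabla f(x;W)}V=\sum_ja_j\sigma'(w_j\cdot x)(v_j\cdot x)
\]
lies in $\norm a\operatorname{conv}\mathcal H$. It follows that $f(x;W)-f_0=\int_0^1\ip{\nabla f(x;tW)}W\,dt$ lies in the closure of $R\norm a\operatorname{conv}\mathcal H$. Both of these classes are thus bounded by $\lesssim1$ and have complexity $\lesssim n^{-1/2}$.

Now apply \eqref{eq:maurer} with $\Psi_i(u,u')=\ell'(f_0+u,y_i)u'$. It shows that the functions $\ell'(f(x;W),y)\ip{\nabla f(x;W)}V$ form a class of complexity $\lesssim n^{-1/2}$. The quantity $\Delta$ is the supremum, over this class, of the empirical mean minus the expectation. Symmetrization therefore gives $\E\Delta\lesssim n^{-1/2}$. Changing one sample changes $\Delta$ by $\lesssim1/n$, so the Efron--Stein inequality gives $\operatorname{Var}\Delta\lesssim1/n$.
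\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:risk}

\textbf{Step 1: The empirical risk.}
The zero matrix is a candidate, so $F(\widehat W)\le F_0$ always, and $\norm{\widehat W}\le R$ by \eqref{eq:level}. Given the sample, the runs are independent. By Theorem \ref{thm:onerun}, they all fail with probability at most $e^{-qM}\le\varepsilon/(F_0+2)$. Since $F^*\ge0$,
\[
\E\big[F(\widehat W)-F^*\big]\le\varepsilon+\frac{F_0\,\varepsilon}{F_0+2}\le2\varepsilon .
\]

\textbf{Step 2: The population risk.}
Let $W^\circ$ be a minimizer of $\cR$ nearest to $\widehat W$. The function $\cR-F$ is $\Delta$-Lipschitz on the ball of radius $R$, and $F(W^\circ)\ge F^*$. Hence
\begin{equation}\label{eq:transfer}
\cR(\widehat W)-\cR^*\le F(\widehat W)-F^*+\Delta\norm{\widehat W-W^\circ}.
\end{equation}
Since $\norm{\widehat W-W^\circ}\le2R$, Step 1 and Lemma \ref{lem:unif} give \eqref{eq:main}. Under quadratic growth,
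\[
\Delta\norm{\widehat W-W^\circ}\le\frac{\Delta^2}\alpha+\frac\alpha4\norm{\widehat W-W^\circ}^2\le\frac{\Delta^2}\alpha+\frac12\big(\cR(\widehat W)-\cR^*\big).
\]
Substituting this into \eqref{eq:transfer}, rearranging and taking expectations gives \eqref{eq:fast}.

\textbf{Step 3: The cost.}
Each of $\Gamma$, $1/\delta$, $1/\tau$, $R$, $F_0$ and $k$ is $\lesssim1$, and $1/r\lesssim\varepsilon^{-1/3}$. The bounds \eqref{eq:cost} now follow from \eqref{eq:constants} and \eqref{eq:adm}. \qed

\end{document}
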